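# Degree Distributions and the Gap between Local and Optimal Recovery of Planted Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To recover a planted partition with a given accuracy, belief propagation may need many more edges than exhaustive search. We determine how large this ratio can be for every distribution of the expected degrees with finite mean. The result covers sparse graphs, hypergraphs and constraint satisfaction problems of arity $r$, with any number of classes, provided that the degrees are independent of the classes. For local algorithms that see an arbitrarily small fraction of the planted classes, the largest ratio over all such models lies between $\Gamma/r$ and $\Gamma$, where $\Gamma$ is an explicit functional of the degree distribution. It equals one if and only if $\Gamma=1$. For a power-law tail with exponent $\beta$, it is finite if and only if $\beta\le(2r-1)/(r-1)$. Strictly below this exponent, for degree sequences that follow the tail up to its natural cutoff and for distinguishable classes, we achieve every ratio above $\Gamma$ in polynomial time with the instance as the only input.

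## 1 Introduction

A common test for a partitioning algorithm is to plant a partition in a sparse random graph and measure how much of it the algorithm finds. When the expected degrees are all equal, this test exposes a large gap. With many classes, exhaustive search succeeds at a far lower density than any known efficient method [1, 3, 7]. For planted constraint satisfaction problems the two densities can differ by a power of the number of variables [8].

Coja-Oghlan and Lanka [6] argued that a theory relevant to applications must allow general degree distributions, including heavy-tailed ones, and must not hand the algorithm the parameters of the model. They gave such an algorithm for two classes and large average degree. Their work treats irregular degrees as an obstacle. It leaves open what the degree distribution does to the difficulty of the problem itself. For which distributions is there a gap, and how large can it be?

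We answer this question for local algorithms, of which belief propagation is the best. The answer depends on one function: the expected number of edges in which a vertex of a given weight is the lightest vertex. If this number never decreases with the weight, then no planted model with class-independent degrees has a gap. If its largest drop is by a factor $\Gamma>1$, then some model has a gap, and the largest gap is $\Gamma$ up to a factor of at most the arity. For graphs that factor is two.

In particular, a sufficiently heavy tail bounds the gap by a constant that depends neither on the number of classes nor on the constraints. For such tails we give a polynomial time algorithm that meets this bound and is told nothing about the model. It applies, for instance, to planted colorings, planted satisfiability and noisy parity equations.

Section 2 contains the model and the results, and Section 3 compares them with earlier work. The algorithm and the upper bounds are in Section 4, and the lower bounds are in Section 5.

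## 2 The random model and the main results

Fix an arity $r\ge2$ and a random variable $W>0$ with $\mathbf EW=1$. The vertices $u\in V=\{1,\dots,n\}$ have weights $w_u>0$, which may depend on $n$. We assume throughout that

$$\delta_n=\int_0^\infty\Big|\tfrac1n|\{u:w_u>x\}|-\Pr[W>x]\Big|\,dx\longrightarrow0.\tag{1}$$

A *model* consists of a number $k$ of classes, a positive probability vector $\pi$ on $[k]$, and finitely many functions $\phi_s:[k]^r\to[0,\infty)$, one for each *type* $s$ of constraint. Let $\phi_{\max}$ be the maximum of $\sum_s\phi_s$.

The instance $G$ with average degree $d$ is generated as follows. The planted classes $\sigma(u)$ are drawn independently from $\pi$. Then, independently for every $r$-set $e\subseteq V$, we order $e$ uniformly at random as $(u_1,\dots,u_r)$ and place at most one constraint on this tuple. Type $s$ is chosen with probability

$$q_e\cdot\phi_s(\sigma(u_1),\dots,\sigma(u_r)),\qquad q_e=\min\Big\{\frac{(r-1)!\,d\prod_{u\in e}w_u}{n^{r-1}},\ \frac1{\phi_{\max}}\Big\}.$$

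Seen from one of its vertices $u$, a constraint consists of a *view* $\omega=(s,j)$, where $j$ is the position of $u$, and the tuple $\mathbf v$ of the other $r-1$ vertices. For $a\in[k]^{r-1}$ put $\pi_a=\prod_l\pi_{a_l}$ and

$$\phi_\omega(i,a)=\tfrac1r\,\phi_s(a_1,\dots,a_{j-1},i,a_j,\dots,a_{r-1}),\qquad P_i(\omega,a)=\phi_\omega(i,a)\,\pi_a .$$

Unless the cap in $q_e$ is active, $u$ has the constraint $(\omega,\mathbf v)$ with probability

$$d\,w_u\,\phi_\omega(\sigma(u),\sigma(\mathbf v))\prod_{l}\frac{w_{v_l}}n.\tag{2}$$

**We require of every model that each $P_i$ has total mass one.** This says that $u$ has expected degree about $dw_u$ whatever its class.

A model is *plain* if it has a single type and $\phi$ is symmetric. The orderings then carry no information, and $G$ is an ordinary hypergraph. For $r=2$ this is the model of [6] with $k$ classes and class-independent degrees. Planted $r$-SAT has one type for each sign pattern. Noisy $r$-XOR has the classes $\pm1$, uniform $\pi$, and $\phi_\pm(a)=(1\pm b\,a_1\cdots a_r)/2$ with $0<b<1$.

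The *agreement* of $\tau:V\to[k]$ is the fraction of vertices on which $\tau$ equals $\sigma$, maximized over renamings of the classes. We compare two quantities.

- $\mathrm{opt}(d)$ is the upper limit, as $n\to\infty$, of the best expected agreement of any estimator. The estimator knows $G$, the model and all the weights, and has unlimited time.
- $\mathrm{loc}(d)$ is the accuracy of the best local algorithm. Each vertex is independently a *seed* with probability $\varepsilon$, and the classes of the seeds are revealed. A random vertex must be classified from its neighborhood of radius $\ell$. We take the best success probability and let $n\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$.

Let $\mathrm{gap}_r(W)$ be the supremum of all $\lambda\ge1$ such that $\mathrm{loc}(\lambda d)<\mathrm{opt}(d)$ for some model of arity $r$ and some $d>0$. It is $1$ if there is no such $\lambda$. Finally, define

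$$F(x)=\mathbf E[W;\,W>x],\qquad h(x)=x\,F(x)^{r-1},\qquad \Gamma=\sup_{0<x\le y}\frac{h(x)}{h(y)},$$

with $\Gamma=\infty$ if $W$ is bounded. A vertex of weight $x$ is the lightest vertex of about $d\,h(x)$ constraints on average.

**Theorem 1.** *For every $r\ge2$, every $W$ and all weights satisfying (1),*

$$\frac{\Gamma}{r-(r-1)\,\Gamma^{-1/(r-1)}}\ \le\ \mathrm{gap}_r(W)\ \le\ \Gamma .$$

*The lower bound, read as $\infty$ when $\Gamma=\infty$, holds even if only plain models are admitted.*

The left side is at least $\Gamma/r$. By the inequality of the arithmetic and geometric means it exceeds $1$ whenever $\Gamma>1$. This has three consequences, in which

$$\beta_r=\frac{2r-1}{r-1}.$$

1. We have $\mathrm{gap}_r(W)=1$ if and only if $h$ is nondecreasing. This holds for the *pure* power laws $\Pr[W>x]=\min\{1,(x/x_0)^{1-\beta}\}$ with $2<\beta\le\beta_r$.
2. If $\Pr[W>x]=\Theta(x^{1-\beta})$ for $x\ge1$, then $h(x)=\Theta(x^{1-(\beta-2)(r-1)})$ there. So the gap is finite if and only if $\beta\le\beta_r$, whatever the rest of the distribution looks like.
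3. For graphs, infinite variance does not bound the gap. If $F(x)\sim1/(x\ln x)$, then $\mathbf EW^2=\infty$ and yet $\Gamma=\infty$.

Below the critical exponent we can do without the seeds and without knowledge of the model. We need the following condition.

> **(T)** There are $2<\beta<\beta_r$ and $c>0$ such that $c\,x^{1-\beta}\le\Pr[W>x]\le x^{1-\beta}/c$ for all $x\ge1$. For large $n$, the fraction of vertices with $w_u>x$ obeys the same bounds for $1\le x\le c\,n^{1-1/r}$, and $\delta_n\le n^{-c}$.

If $W$ has such a tail, then (T) holds for its quantiles. It still holds after the weights are truncated at a small multiple of $n^{1-1/r}$, in which case no probability is capped.

**Theorem 2.** *For every $r\ge2$ there is a randomized polynomial time algorithm $\mathcal A$, whose only input is $G$, with the following property. Assume (T), and fix a model in which $P_1,\dots,P_k$ are distinct. Let $\mathrm{alg}(d)$ be the lower limit of the expected agreement of $\mathcal A$ at average degree $d$. Then*

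$$\mathrm{alg}(\lambda d)\ge\mathrm{opt}(d)\qquad\text{for all }d>0\text{ and }\lambda>\Gamma .$$

*If $\Gamma=1$, then $\mathrm{alg}(d)=\mathrm{opt}(d)$ for all but countably many $d$. For a pure power law this holds for all $d$.*

The lower bound of Theorem 1 concerns local algorithms and does not rule out all polynomial time algorithms. For $r\ge3$ we add evidence that the exponent in Theorem 2 cannot be raised. Above it, low-degree polynomials cannot even detect the planted assignment at polynomially large average degree.

**Proposition 3.** *Let $r\ge3$, $\beta>\beta_r$ and $w_u=O((n/u)^{1/(\beta-1)})$. Encode noisy $r$-XOR by variables $Z_e\in\{0,\pm1\}$, and let $\mathbf E_0$ refer to uniformly random signs. There is $c>0$ such that, for $d\le n^c$, every polynomial $f(Z)$ of degree at most $n^c$ with $\mathbf E_0f=0$ and $\mathbf E_0f^2=1$ has mean $o(1)$ in the planted model.*

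## 3 Related work

The algorithm of Coja-Oghlan and Lanka [6] misclassifies a fraction of at most $d^{-0.98}\ln d$ of the vertices, for two classes and large $d$. It allows the degrees to depend on the classes, so our results do not contain theirs. On the other hand, our results hold at every average degree and compare with the best possible accuracy.

Decelle, Krzakala, Moore and Zdeborová [7] predicted that belief propagation describes what efficient algorithms can do, and that it can fall short of the optimum. That exhaustive search succeeds below the predicted threshold was proved in [1, 3]. Kanade, Mossel and Schramm [14] compared local and global algorithms in the presence of seeds. Feldman, Perkins and Vempala [8] proved polynomial gaps for statistical algorithms on planted constraint satisfaction problems.

Optimal accuracy was achieved for two symmetric classes by Mossel, Neeman and Sly [17] when the signal is strong, and Yu and Polyanskiy [19] removed that restriction. For more classes, Chin and Sly [5] and Gu and Polyanskiy [10] need a sufficiently strong signal. The latter also show that the underlying uniqueness property on trees can fail. These papers fix a homogeneous degree distribution and impose conditions on the model. Theorem 1 instead ranges over all models and identifies the exact condition on the degrees.

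For general degrees, Gulikers, Lelarge and Massoulié [11, 12] located the detection threshold for two symmetric classes, under boundedness or moment assumptions. Wang and Wang [18] recover the classes of the hubs in a preferential attachment model. The exponent $\beta_r$ appears in the work of Friedrich et al. [9] as the point below which unplanted power-law formulas of linear size are unsatisfiable.

Several ideas in our proofs come from elsewhere. That irregular degrees can make iterative decoding nearly optimal is known from the erasure codes of Luby et al. [16] and the power allocation of Joseph and Barron [13]. We compare channels in Blackwell's order [4], and tracking how much one channel must be degraded before another dominates it is inspired by [19]. The tree upper bound, and the plan of refining a partial solution by belief propagation, follow [17]. The descent from heavy to light vertices resembles bootstrap percolation in power-law graphs [2]. The exhaustive search in Section 5 is a form of Shannon's typicality decoding, and Proposition 3 is a standard low-degree computation [15].

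## 4 The algorithm and its analysis

### 4.1 Notation and preliminaries

In this section implicit constants may depend on $r$, $d$, $W$, the model and the constants in (T). We write $D_u$ for the degree of $u$, and we put $V_i=\sigma^{-1}(i)$ and $w(U)=\sum_{u\in U}w_u$. "W.h.p." means with probability $1-o(1)$. We use Bernstein's inequality in the following form.

**Fact 4.** *Let $X$ be a sum of independent terms, each within $B$ of its mean, and let $\mathrm{Var}\,X\le v$. Then $\Pr[X\ge\mathbf EX+t]$ and $\Pr[X\le\mathbf EX-t]$ are at most $\exp(-t^2/(2v+2Bt/3))$.*

**Lemma 5.** *There is $\eta=\eta_n\to0$, with $\eta=n^{-\Omega(1)}$ under (T), such that $\max_uw_u\le\eta n$ and w.h.p. the following holds. For every $i$ we have $\big||V_i|/n-\pi_i\big|\le\eta$, and for every 1-Lipschitz $f$ with $f(0)=0$,*

$$\Big|\frac1n\sum_{u\in V_i}f(w_u)-\pi_i\mathbf Ef(W)\Big|\le\eta .$$

*Proof.* The left side is at most $\int\big|n^{-1}|\{u\in V_i:w_u>x\}|-\pi_i\Pr[W>x]\big|\,dx$. We bound the fluctuation of the count by its standard deviation for $x\le n^{1/4}$, and by the number of all vertices with $w_u>x$ for larger $x$. So the integral has mean at most $\eta'=2\delta_n+n^{-1/4}+\mathbf E(W-n^{1/4})_+$. By (1), also $\max w_u\le\eta'n$. Take $\eta=\sqrt{\eta'}$ and apply the inequalities of Markov and Chebyshev. □

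Since $w\le2(w-M/2)$ for $w>M$, condition (1) also gives

$$w(\{u:w_u>M\})\le2n\,(F(M/2)+\delta_n).\tag{3}$$

Let $W^*$ be the size-biased weight, so that $\Pr[W^*>x]=F(x)$. The random tree $\mathbb T_d$ has a root with class drawn from $\pi$ and with $\mathrm{Po}(dW)$ child constraints. Every other vertex has $\mathrm{Po}(dW^*)$ child constraints, with a fresh weight for each vertex. A child constraint of a vertex of class $i$ draws $(\omega,a)$ from $P_i$ and receives $r-1$ new vertices with classes $a$. The numbers of child constraints are independent of the classes.

Given $K$, a *hub* is a vertex of degree at least $K$. Let $\mathcal N_{K,\ell}(u)$ be the result of a breadth-first search from $u$ to depth $\ell$ that does not continue from hubs. It records the views, the classes, and which of the vertices reached are hubs. It has at most $N=(rK)^\ell$ vertices.

**Lemma 6.** *Let $u$ be a uniformly random vertex and let $M\ge1$. There is a coupling of $G$ and $\mathbb T_d$ such that, except with probability*

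$$O\big(NF(M/2)+N^2M^2\eta+NK^2\eta\big)+o(1),$$

*$\mathcal N_{K,\ell}(u)$ coincides with its counterpart at the root of $\mathbb T_d$ and contains no vertex of weight above $M$.*

*Proof.* Fix $\sigma$ as in Lemma 5. Process the vertices of the search one at a time, exposing all their constraints. Compare this with an ideal search, in which each processed vertex receives a Poisson process of pairs $(\omega,\mathbf v)$, $\mathbf v\in V^{r-1}$, with intensity (2), and every occurrence of a vertex counts as new.

By (3), the ideal search processes a vertex of weight above $M$ with probability $O(N(F(M/2)+\eta))$. Until then it sees $O(NM)$ vertices in expectation, including the neighbors of hubs. A newly drawn vertex equals any given vertex with probability $O(\eta)$. Hence some vertex is seen twice with probability $O(N^2M^2\eta)$.

Each $r$-set at a processed vertex has $q_e=O(M\eta)$, which we may assume to be small. Replacing its constraint by a Poisson process costs $O(q_e^2)$ in total variation, and so $O(M^2\eta)$ per processed vertex. Apart from these events the two searches agree.

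In the ideal search, the constraints of a vertex of class $i$ are independent, with a law within $O(\eta)$ of $P_i$. Let $p_m(x)=e^{-x}x^m/m!$. A non-root vertex of class $i$ has $m$ constraints with probability

$$\sum_{v\in V_i}w_v\,p_m(d_iw_v)\big/w(V_i),\qquad d_i=d+O(\eta).$$

The function $x\,p_m(d_ix)=(m+1)p_{m+1}(d_ix)/d_i$ is $(m+1)$-Lipschitz. By Lemma 5 the probability is therefore $\mathbf E\,p_m(dW^*)+O((m+1)\eta)$. The root is treated in the same way, using $p_m(d_ix)-p_m(0)$. Only the values $m<K$ need to be distinguished, so the error is $O(K^2\eta)$ per processed vertex. □

Taking $K$ and then $M$ to be large constants shows that neighborhoods of fixed radius converge in total variation to those of $\mathbb T_d$. It also shows that their total weight is bounded in probability. In particular, $\mathrm{loc}(d)$ can be computed on $\mathbb T_d$.

### 4.2 The algorithm

The algorithm uses the values

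$$K=\lceil e^{(\ln\ln n)^2}\rceil,\qquad \ell=\lceil\ln^2K\rceil,\qquad Y=\frac{n^{1-1/r}}{\ln n},\qquad y_j=\frac{2^{-j}\,Y}{\ln n},$$

the sets $S_j=\{u:y_j\le D_u\le Y\}$, and the cutoff functions

$$g_j(x)=\max\{0,\min\{1,\ x/y_j-1,\ 2-2x/Y\}\}.$$

Let $C(u)$ be the set of constraints $(\omega,\mathbf v)$ at $u$, and put $g_j(D_{\mathbf v})=\prod_lg_j(D_{v_l})$. This product vanishes unless all entries of $\mathbf v$ lie in $S_j$. Once $S_j$ has been classified, we can form the *$j$-profile* of $u$. It is the probability distribution on pairs $(\omega,a)$ that is proportional to the sum of $g_j(D_{\mathbf v})$ over those $(\omega,\mathbf v)\in C(u)$ in which $\mathbf v$ has the classes $a$.

**Algorithm 7.**
*Input:* An instance $G$. *Output:* A partition of $V$.

1. For distinct $u,u'\in S_0$ compute
$$B(u,u')=\frac1{D_uD_{u'}}\sum_{(\omega,\mathbf v)\in C(u)\cap C(u')}g_0(D_{\mathbf v}).$$
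Put $u$ and $u'$ in the same class if $|B(u,z)-B(u',z)|\le(\max B)/\ln n$ for all other $z\in S_0$.
2. For each class $i$ found, let $\hat\pi_i$ be its share of $\sum_vD_v\,g_0(D_v)$, and let $\hat P_i$ be the $0$-profile of one of its members.
3. For $j=0,1,\dots$, as long as $y_j>K$, give each $u\in S_{j+1}\setminus S_j$ the class $i$ whose $\hat P_i$ is nearest to the $j$-profile of $u$.
4. From each $u\in V$ search to depth $\ell$, stopping at hubs. On the resulting tree, compute by belief propagation the posterior $\hat\nu_u$ of the class of $u$, given the views and the classes of the hubs, using $\hat\pi$ and $\hat P$. Output class $i$ for $u$ with probability proportional to $\exp(\ell\,\hat\nu_u(i))$.

Whenever an instruction is undefined, for instance because a search does not produce a tree, an arbitrary choice is made. For fixed $r$ the running time is polynomial.

Step 1 uses the fact that, for $\beta<\beta_r$, the heaviest vertices span a nearly dense instance. Step 3 passes their classes down to the other hubs. The hubs are a vanishing fraction of $V$, and the main point is that they nevertheless suffice.

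To make this precise, consider the problem of guessing the class of the root of $\mathbb T_d$. We are shown the first $\ell$ levels with their views. In addition, each vertex at depth $\ell$ shows its class independently with probability $\varepsilon$. Let $t_\ell(d,\varepsilon)$ be the best success probability. By the Markov property $t_\ell(d,1)$ is nonincreasing in $\ell$, and we call its limit $t(d)$.

**Proposition 8.** *The function $t$ is nondecreasing. Moreover, for all $\ell\ge1$ and $0<\varepsilon\le1$:*

1. *If $\lambda>\Gamma$ and $(\lambda/\Gamma)^{\ell-1}\varepsilon^{r-1}\ge1$, then $t_\ell(\lambda d,\varepsilon)\ge t(d)$.*
2. *If $W$ is a pure power law and $\gamma=(\beta-2)(r-1)<1$, then $t_\ell(d,\varepsilon)\ge t(d)-d\,r\,\gamma^{\ell-1}\ln(1/\varepsilon)$.*

**Lemma 9.** *Under (1), $\mathrm{opt}(d)\le t(d)$.*

**Proposition 10.** *Under the assumptions of Theorem 2, the following holds w.h.p. after one renaming of the classes. Steps 1–3 find exactly $k$ classes and classify every vertex with $K\le D_u\le Y$ correctly. Furthermore, $\hat\pi$ and $\hat P$ are within $n^{-\Omega(1)}$ of $\pi$ and $P$.*

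For $\lambda>\Gamma$, Proposition 8 and Lemma 9 give $\mathrm{loc}(\lambda d)\ge t(d)\ge\mathrm{opt}(d)$. This is the upper bound of Theorem 1. We now prove the three statements and then deduce Theorem 2.

### 4.3 Proof of Proposition 8

A *channel* maps a class to a random observation. Write $Q'\succeq Q$ if the output of $Q$ can be simulated from that of $Q'$ without knowing the input. Let $Q^{[c]}$ act as $Q$ with probability $c$ and otherwise report an erasure.

For a random variable $X\ge0$ we define a channel $T_X(Q)$. On input $i$ it outputs a list of $\mathrm{Po}(X)$ independent items. To produce an item, it draws $(\omega,a)$ from $P_i$ and reports $\omega$ together with independent outputs of $Q$ on $a_1,\dots,a_{r-1}$. Clearly $T_X$ preserves $\succeq$. It has three further properties.

- **(a)** $T_X(Q^{[c]})\succeq T_{c^{r-1}X}(Q)$. Indeed, delete every item that contains an erasure.
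- **(b)** If $X'$ stochastically dominates $X$, then $T_{X'}(Q)\succeq T_X(Q)$. Indeed, couple the two list lengths monotonically, sample the shorter length given the longer one, and truncate the list.
- **(c)** If $J$ is an independent Bernoulli variable with mean $c$, then $T_{JX}(Q)\succeq T_X(Q)^{[c]}$. Indeed, on seeing an empty list, report an erasure with the conditional probability that $J=0$.

Let $Q_0$ be the identity channel, let $Q'_0=Q_0^{[\varepsilon]}$, and put

$$Q_{j+1}=T_{dW^*}(Q_j),\qquad Q'_{j+1}=T_{\lambda dW^*}(Q'_j).$$

The observations that define $t_\ell(d,1)$ and $t_\ell(\lambda d,\varepsilon)$ are the outputs of $T_{dW}(Q_{\ell-1})$ and $T_{\lambda dW}(Q'_{\ell-1})$. Property (b) and induction show that $t$ is nondecreasing.

Suppose that $Q'_j\succeq Q_j^{[c_j]}$, which holds for $j=0$ with $c_0=\varepsilon$. Put $z_j=\min\{1,\lambda c_j^{r-1}\}$. Let $c_{j+1}\le1$ be any number such that

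$$F(x/z_j)\ge c_{j+1}F(x)\qquad\text{for all }x>0.\tag{4}$$

This says that $z_jW^*$ stochastically dominates $JW^*$, where $J$ has mean $c_{j+1}$. By (a), (b) and (c),

$$Q'_{j+1}\succeq T_{z_jdW^*}(Q_j)\succeq T_{JdW^*}(Q_j)\succeq Q_{j+1}^{[c_{j+1}]}.$$

At the root, (a) and (b) give

$$T_{\lambda dW}(Q'_{\ell-1})\succeq T_{z_{\ell-1}dW}(Q_{\ell-1}).\tag{5}$$

For the first item, the inequality $h(x/z_j)\ge h(x)/\Gamma$ is precisely (4) with $c_{j+1}^{r-1}=z_j/\Gamma$. Hence $z_{j+1}=\min\{1,\lambda z_j/\Gamma\}$. The assumption gives $z_{\ell-1}=1$, and (5) proves the claim.

For the second item take $\lambda=1$. Now $F(x)=\min\{1,(x/x_0)^{2-\beta}\}$, so (4) holds with $c_{j+1}=z_j^{\beta-2}$. Thus $z_{j+1}=z_j^\gamma$, and $1-z_{\ell-1}\le r\gamma^{\ell-1}\ln(1/\varepsilon)$. The right side of (5) is within total variation distance $d(1-z_{\ell-1})$ of $T_{dW}(Q_{\ell-1})$. □

### 4.4 Proof of Lemma 9

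Fix $\ell$. Let $u$ be a random vertex and let $I$ be the set of vertices at distance less than $\ell$ from $u$. Condition on $G$ and on the classes outside $I$. The posterior of the classes in $I$ is proportional to the product of three factors: their prior, the values of $\phi_s$ on the constraints that meet $I$, and the probability that the other $r$-sets meeting $I$ carry no constraint.

By Lemma 6, $|I|$ and $w(I)$ are bounded in probability. When they are bounded, every $r$-set meeting $I$ has $q_e=o(1)$, and the sets meeting $I$ twice have total probability $o(1)$. By Lemma 5, and because each $P_i$ has mass one, the probabilities (2) at $v\in I$ add up to $dw_v+o(1)$, whatever the classes in $I$ are. So the third factor is $\exp(-d\,w(I)+o(1))$, uniformly in these classes.

The posterior of $\sigma(u)$ is therefore w.h.p. within $o(1)$ of the posterior on the tree. Consequently, no function of $G$ and the classes outside $I$ guesses $\sigma(u)$ with probability above $t_\ell(d,1)+o(1)$.

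Now let $\tau$ be any estimator. Draw $m$ further random vertices, and rename the classes of $\tau$ so as to agree best with $\sigma$ on this sample. By Fact 4 and a union bound over the $k!$ renamings, this loses $O(m^{-1/2})$ in expectation against the best renaming. W.h.p. the sample avoids $I$, and then the renamed $\tau(u)$ is a guess of the kind just considered. Let $n$, then $m$, and then $\ell$ tend to infinity. □

### 4.5 Proof of Proposition 10

Put $x_u=dw_u$, and consider a level $y=y_j>K$. Every positive power of $K$ exceeds every power of $\ln n$ for large $n$. Hence failure probabilities of the form $\exp(-y^{\Omega(1)})$ survive a union bound over all levels and all pairs of vertices. The assumption $\beta<\beta_r$ enters through the two inequalities

$$\gamma=(\beta-2)(r-1)<1,\qquad nY^{1-\beta}=n^{\Omega(1)}.\tag{6}$$

*Degrees.* No $r$-set whose vertices all have $x_v\le4Y$ is capped. By (3), the remaining vertices carry a fraction $n^{-\Omega(1)}$ of the weight. Given $\sigma$ as in Lemma 5, the mean of $D_u$ is therefore $x_u(1\pm n^{-\Omega(1)})$ if $x_u\le4Y$. Otherwise it is at least $3Y$, since $q_e$ is monotone in $w_u$.

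By Fact 4, w.h.p. $D_u=x_u(1\pm y^{-\Omega(1)})$ whenever $D_u$ or $x_u$ lies in $[y/2,Y]$. Let $\chi(\mathbf v)$ indicate that all entries of $\mathbf v$ have $x_v\in[y/2,2Y]$. A small relative change of the argument changes $g_j$ by at most a constant times that amount. Hence

$$|g_j(D_{\mathbf v})-g_j(x_{\mathbf v})|\le y^{-\Omega(1)}\chi(\mathbf v).\tag{7}$$

This lets us replace the actual degrees by deterministic quantities.

*Shares of the classes.* By (T), and since $Y/y\to\infty$, both $\sum_vx_vg_j(x_v)$ and $\sum_vx_v\chi(v)$ are $\Theta(ny^{2-\beta})$. For $j=0$, both $\sum_vx_v^2g_0(x_v)$ and $\sum_vx_v^2\chi(v)$ equal $nY^{3-\beta}$ up to polylogarithmic factors. By (6), every term is a fraction $n^{-\Omega(1)}$ of its sum.

Two things follow. By Fact 4, w.h.p. class $i$ holds a share $\pi_i\pm n^{-\Omega(1)}$ of each sum, and we fix $\sigma$ with this property. Moreover, tuples with a repeated or a prescribed vertex contribute only a relative error $n^{-\Omega(1)}$ to the means below.

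*Step 1.* Let $x_u,x_{u'}\in[y_0/2,2Y]$, and consider the sum of $g_0(x_{\mathbf v})$ over $C(u)\cap C(u')$. Grouped by the set underlying $\mathbf v$, its terms are independent and lie in $[0,1]$. By (2) its mean is

$$x_ux_{u'}\,\zeta^{r-1}\big(R_{\sigma(u)\sigma(u')}\pm n^{-\Omega(1)}\big),$$

where

$$\zeta=\sum_v\frac{x_v^2\,g_0(x_v)}{(dn)^2},\qquad R_{ii'}=\sum_{\omega,a}\phi_\omega(i,a)\,\phi_\omega(i',a)\,\pi_a .$$

Up to polylogarithmic factors, $x_ux_{u'}\zeta^{r-1}$ equals $(nY^{1-\beta})^{r-1}=n^{\Omega(1)}$. Apply Fact 4 to this sum and to the corresponding sum of $\chi(\mathbf v)$. Together with (7), this gives w.h.p.

$$B(u,u')=\zeta^{r-1}\big(R_{\sigma(u)\sigma(u')}\pm n^{-\Omega(1)}\big)\qquad\text{for all distinct }u,u'\in S_0 .$$

The matrix $R$ is the Gram matrix of $k$ distinct vectors, so its rows are distinct. Every class has $n^{\Omega(1)}$ members in $S_0$. Hence Step 1 finds the planted partition of $S_0$.

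*Steps 2 and 3.* Let $x_u\in[y/4,2Y]$ and fix $(\omega,a)$. Consider the sum of $g_j(x_{\mathbf v})$ over those $(\omega,\mathbf v)\in C(u)$ with $\sigma(\mathbf v)=a$. It too is a sum of independent terms in $[0,1]$. Its mean is

$$\mu\cdot\big(P_{\sigma(u)}(\omega,a)\pm n^{-\Omega(1)}\big),\qquad \mu=x_u\Big(\sum_v\frac{x_v\,g_j(x_v)}{dn}\Big)^{r-1}=\Omega(y^{1-\gamma}).$$

The corresponding sum of $\chi(\mathbf v)$ has mean $O(\mu)$. By Fact 4, (6) and (7), w.h.p. the $j$-profile of every $u\in S_{j+1}$, formed with the planted classes, is within $y^{-\Omega(1)}$ of $P_{\sigma(u)}$.

For $j=0$ this proves the claim about $\hat P$. The claim about $\hat\pi$ follows from the shares of the classes and (7). Since the $P_i$ are distinct, induction on $j$ shows that Step 3 makes no error. □

### 4.6 Proof of Theorem 2

We run $\mathcal A$ at average degree $d$. Here $N=(rK)^\ell=n^{o(1)}$. If $M$ is a small enough power of $n$, then the error in Lemma 6 is $o(1)$. The search from a random vertex $u$ thus w.h.p. coincides with the search in $\mathbb T_d$ and meets no vertex of degree above $Y$. By Proposition 10 its hubs are classified correctly.

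Let $\nu_u$ be the posterior computed with the true $\pi$ and $P$. The estimates depend on $G$, so we compare $\hat\nu_u$ with $\nu_u$ uniformly over all estimates within $\xi=n^{-\Omega(1)}$ of the truth.

Fix the shape of the search tree. Let $L_i$ be the probability of the observation together with root class $i$. It is a polynomial with nonnegative coefficients in the entries of $\pi$ and $P$. Define $L_i^+$ and $L_i^-$ by replacing each entry $p$ with $p+\xi$ and $(p-\xi)_+$, respectively. Both $L_i$ and its estimate lie between these two numbers. Summed over all observations and all $i$, the differences $L_i^+-L_i^-$ total at most

$$(1+O(\xi))^{N}-(1-O(\xi))^{N}=n^{-\Omega(1)} .$$

By Markov's inequality, w.h.p. $\sum_i(L_i^+-L_i^-)\le n^{-\Omega(1)}\sum_iL_i$. In that case $\hat\nu_u=\nu_u\pm n^{-\Omega(1)}$.

We may therefore replace $\hat\nu_u$ by $\nu_u$ in Step 4 at a cost of $o(1)$. The randomized choice there loses at most $(\ln k)/\ell$ against choosing the most likely class. So $\mathcal A$ attains, up to $o(1)$, the best success probability for this observation on $\mathbb T_d$.

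Given the class of a hub, the subtree below it carries no further information about the root. The observation is thus as informative as the first $\ell$ levels together with the classes of all hubs in them. Each vertex at depth $\ell$ is independently a hub with probability

$$\varepsilon=\Pr[1+\mathrm{Po}(dW^*)\ge K]=\Omega(1/K).$$

Hence the expected agreement is at least $t_\ell(d,\varepsilon)-o(1)$.

Since $\ell/\ln(1/\varepsilon)\to\infty$, Proposition 8 gives $\mathrm{alg}(d)\ge t(d/\lambda)$ for every $\lambda>\Gamma$. With Lemma 9 this is the first claim. If $\Gamma=1$, we obtain $\mathrm{alg}(d)\ge t(d)\ge\mathrm{opt}(d)\ge\mathrm{alg}(d)$ at every continuity point of the monotone function $t$. For a pure power law, the second item of Proposition 8 gives the same for all $d$. □

## 5 The lower bounds

### 5.1 A model with a large gap

We construct a plain model in which a vertex learns almost nothing about its class until it has collected about $\ln k$ units of information. A local algorithm must collect this amount at each vertex in turn, and it stalls where $h$ is small. Exhaustive search needs the amount only on average.

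We may assume $\Gamma>1$. Fix $x_1$ with $h(x_1)>m:=\inf_{y\ge x_1}h(y)$, and put

$$F_1=F(x_1),\qquad A=\frac{h(x_1)}{r-(r-1)\,(m/h(x_1))^{1/(r-1)}} .$$

We show that every $\lambda\ge1$ with $\lambda m<A$ occurs in the definition of $\mathrm{gap}_r(W)$. As $h(x_1)/m$ can be taken arbitrarily close to $\Gamma$, this proves the lower bound of Theorem 1.

Choose $x_2>x_1$ and $\theta$ such that $h(x_2)<h(x_1)$ and $\lambda h(x_2)<\theta<A$. Then $F(x_2)<F(x_1)$, and hence

$$\Pr[W>x_2]<\Pr[W>x_1].\tag{8}$$

In Sections 5.1–5.3, $o(\cdot)$ refers to $k\to\infty$, with $n$ sufficiently large in terms of $k$. Implicit constants do not depend on $k$. We write $a\sim a'$ if the tuples $a$ and $a'$ are rearrangements of each other.

**Lemma 11.** *There are symmetric functions $H:[k]^r\to\mathbb R$ for which the following hold uniformly.*

1. *$|H(a)|=1+o(1)$ for all $a$, and $\sum_{a\in[k]^{r-1}}H(i,a)=0$ for all $i$.*
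2. *Let $I_1,\dots,I_r\subseteq[k]$, and let $f_l:I_l\to[k]$ be maps, at least one of which has no fixed point. Then $\sum_{a\in I_1\times\dots\times I_r}H(a)\,H(f_1(a_1),\dots,f_r(a_r))=o(k^r)$.*
3. *If $a,a',c,c'\in[k]^{r-1}$ and $a$ is a rearrangement of none of the other three, then $\sum_iH(i,a)H(i,a')H(i,c)H(i,c')=o(k)$.*

*Proof.* Let $\Xi$ assign independent random signs to the multisets of size $r$. Let $m_i$ be the average of $\Xi(i,\cdot)$ and let $\bar m$ be the average of the $m_i$. Put

$$H(a)=\Xi(a)-\sum_lm_{a_l}+(r-1)\bar m .$$

By Fact 4, all $m_i$ are $o(1)$ with probability $1-o(1)$. This gives the first item, and it suffices to prove the other two for $\Xi$.

For the third item, discard the $O(1)$ values $i$ that occur in the four tuples. The remaining signs $\Xi(i,a)$ are independent of each other and of all the other factors. Apply Fact 4 and a union bound over fewer than $k^{4r}$ choices.

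For the second item, suppose that $f_l$ has no fixed point. If $f(a)\sim a$, then $f_l(a_l)=a_{l'}$ for some $l'\ne l$. There are $O(k^{r-1})$ such terms, and we discard them. For each other term, draw an arc from the multiset of $a$ to that of $f(a)$. The out-degrees are at most $r!$, so this graph has a proper coloring with $2\cdot r!+1$ colors.

Fix a color and condition on the signs of all other colors. The terms whose arcs start in the fixed color form a linear combination of at most $k^r$ independent signs, with coefficients bounded by $r!$. Its absolute value exceeds $k^{r-1/4}$ with probability $\exp(-\Omega(k^{r-1/2}))$. There are only $(k+1)^{rk}$ choices of the sets and maps. □

Our model is plain, with uniform $\pi$ and

$$\phi=1+bH,\qquad b=\frac1{\ln k},\qquad d=\frac{2\ln k}{\theta\,b^2}.$$

By the first item of Lemma 11, each $P_i$ has mass one. In view of (8), the next two lemmas give $\mathrm{loc}(\lambda d)<\mathrm{opt}(d)$ for large $k$, which completes the proof of Theorem 1.

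**Lemma 12.** $\mathrm{opt}(d)\ge\Pr[W>x_1]-o(1)$.

**Lemma 13.** $\mathrm{loc}(\lambda d)\le\Pr[W>x_2]+o(1)$.

### 5.2 Proof of Lemma 12

Take the $\lfloor n\Pr[W>x_1]\rfloor$ heaviest vertices, remove those of weight above $k$, and call the resulting set $S$. Then $|S|/n=\Pr[W>x_1]-o(1)$ and $w(S)/n=F_1+o(1)$. For $U\subseteq S$, let $q(U)$ be the sum of $q_e$ over the $r$-sets $e\subseteq S$ that meet $U$. Note that $q(U)\le dn$. We claim that, uniformly in $U$,

$$q(U)\ge d\,\big(A|U|-o(n)\big).\tag{9}$$

Put $v=w(U)/n$. Then $q(U)=dn\big((F_1^r-(F_1-v)^r)/r+o(1)\big)$. Couple the weights with $W$ by their quantiles. By (1), it then suffices to show that every event $\mathcal B\subseteq\{W>x_1\}$ with $\mathbf E[W;\mathcal B]=v$ satisfies

$$A\Pr[\mathcal B]\le\int_{F_1-v}^{F_1}z^{r-1}\,dz .$$

Let $y(z)=\inf\{x:F(x)\le z\}$. For $z$ uniform in $(0,1)$, the value $y(z)$ is distributed as $W^*$, and it exceeds $x_1$ exactly when $z<F_1$. For such $z$ we have $m\le h(y(z))\le y(z)z^{r-1}$. Hence

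$$1/y(z)\le\kappa(z):=\min\{1/x_1,\ z^{r-1}/m\},$$

where the second entry is ignored if $m=0$.

Now $\Pr[\mathcal B]$ is the integral of $1/W$ over $\mathcal B$ under the size-biased law, which gives $\mathcal B$ mass $v$. As $\kappa$ is nondecreasing, $\Pr[\mathcal B]\le\int_{F_1-v}^{F_1}\kappa(z)\,dz$. The ratio $\kappa(z)/z^{r-1}$ is nonincreasing. So its average with respect to $z^{r-1}dz$ over $[F_1-v,F_1]$ is at most its average over $[0,F_1]$. Direct integration shows that the latter equals $1/A$. This proves (9).

Let $I_e$ indicate that $e$ is an edge. For $\tau:S\to[k]$ and $U\subseteq S$ put

$$\mathrm{sc}(\tau,U)=\sum_{e\subseteq S,\ e\cap U\ne\emptyset}(I_e-q_e)\,H(\tau(e)).$$

Fix $\alpha_0>0$ and let $\xi=(A-\theta)\alpha_0/5$. Call $\tau$ *plausible* if $\mathrm{sc}(\tau,U)\ge b\,(q(U)-\xi dn)$ for every $U\subseteq S$. The estimator outputs any plausible $\tau$, extended arbitrarily to $V$.

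Fix $\sigma$ as in Lemma 5. The score is a sum of independent bounded terms. Its mean is $b\sum q_eH(\sigma(e))H(\tau(e))$, and its variance is at most $(1+o(1))q(U)$.

For $\tau=\sigma$ the mean is $(1+o(1))\,b\,q(U)$. By Fact 4, the condition for a given $U$ fails with probability $\exp(-\Omega(\xi^2n\ln k))$. There are at most $2^n$ sets $U$, so for large $k$ the planted partition is plausible w.h.p.

Now let $\tau$ differ from $\sigma$ exactly on $U$, where $|U|=\alpha n\ge\alpha_0n$. We claim that $\mathrm{sc}(\tau,U)$ has mean $o(bdn)$. Write the mean as a sum over ordered tuples. Tuples with repetitions are negligible, as the weights in $S$ are at most $k$. Split the sum according to the first position that lies in $U$. In each of the $r$ parts, every position ranges over a set $X\in\{S\setminus U,\,U,\,S\}$, and one position ranges over $U$.

The matrix with entries $\frac k{2n}w(\{u\in X:\sigma(u)=i,\ \tau(u)=j\})$ has row sums at most one. It is therefore a convex combination of matrices of partial maps from $[k]$ to $[k]$. For $X=U$ these maps have no fixed points. The claim follows from multilinearity and the second item of Lemma 11.

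So if $\tau$ is plausible, its score exceeds its mean by at least $b(q(U)-2\xi dn)$, which is positive by (9). By Fact 4 and (9), and since $b\to0$, this has probability at most

$$\exp\Big(-(1-o(1))\frac{b^2(q(U)-2\xi dn)^2}{2q(U)}\Big)\le\exp\Big(-\frac{n\ln k}\theta\big(A\alpha-4\xi-o(1)\big)\Big).$$

For each $U$ there are at most $k^{\alpha n}$ maps $\tau$. As $(A-\theta)\alpha\ge5\xi$, the union bound over all $U$ and $\tau$ is at most $2^nk^{-(\xi-o(1))n/\theta}$. For large $k$, therefore, w.h.p. every plausible $\tau$ errs on fewer than $\alpha_0n$ vertices of $S$. Since $\alpha_0$ was arbitrary, the lemma follows. □

### 5.3 Proof of Lemma 13

We work on $\mathbb T_{\lambda d}$ with seed probability $\varepsilon\le1/k$. Consider a non-root vertex with a uniformly random class $\sigma$. Let $\nu$ be the posterior of $\sigma$ given the $j$ levels below this vertex and the seeds among these vertices, including the vertex itself. Put $p_j=\mathbf E\,\nu(\sigma)=\mathbf E\|\nu\|_2^2$.

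Since $\lambda h(x_2)<\theta$, there are constants $p^*>F(x_2)$ and $\zeta>0$ with

$$\lambda x_2\,(p^*)^{r-1}=(1-3\zeta)\,\theta .$$

We show by induction that $p_j\le p^*$ for all $j$ when $k$ is large. All error terms are uniform in $j$ and $\varepsilon$. To begin, $p_0\le2/k$.

Assume $p_j\le p^*$. Consider one child constraint, and let $\nu_1,\dots,\nu_{r-1}$ be the posteriors of its lower vertices, each given its own subtree. Let $\mathbf E_0$ refer to the law under which these vertices have independent uniform classes. If the upper vertex has class $i$, then the observation has density $1+bX_i$ with respect to this law, where

$$X_i=\sum_aH(i,a)\prod_l\nu_l(a_l).$$

Here $\mathbf E_0X_i=0$ and $|X_i|\le2$. So, given class $i$, the variable $\ln(1+bX_i)$ is $O(b)$, and its mean is

$$\mathbf E_0\big[(1+bX_i)\ln(1+bX_i)\big]=(1+o(1))\,\frac{b^2}2\,\mathbf E_0X_i^2 .\tag{10}$$

Let $a$ and $a'$ be conditionally independent samples from $\nu_1\otimes\dots\otimes\nu_{r-1}$. Then $\mathbf E_0X_i^2=\mathbf E_0[H(i,a)H(i,a')]$. Both $a$ and $a'$ are uniform, and the pairs $(a_l,a'_l)$ are independent. Hence $a=a'$ has probability $p_j^{r-1}$, while $a\sim a'$ with $a\ne a'$ has probability $O(1/k)$.

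The remaining contribution is $E_i=\mathbf E_0[H(i,a)H(i,a');\,a\not\sim a']$. Write $E_i^2$ using an independent copy $(c,c')$ of $(a,a')$. The event that $a\sim c$ or $a\sim c'$ has probability $O(1/k)$. So the third item of Lemma 11 gives $\sum_iE_i^2=o(k)$. Consequently

$$\mathbf E_0X_i^2\le(p^*)^{r-1}+o(1)\qquad\text{for all but }o(k)\text{ classes }i.\tag{11}$$

Now condition on the upper vertex having a given weight at most $x_2$ and not being a seed. Let $\Lambda(i)$ be the product of the factors $1+bX_i$ over its child constraints. If its class $\sigma$ satisfies (11), then by (10) the compound Poisson variable $\ln\Lambda(\sigma)$ has mean at most $(1-3\zeta+o(1))\ln k$. Its variance is $O(db^2)=O(\ln k)$. Thus $\Lambda(\sigma)\le k^{1-2\zeta}$ with probability $1-o(1)$.

The average $\bar\Lambda=k^{-1}\sum_i\Lambda(i)$ is the density of the true law of the observation with respect to the reference law. Therefore $\bar\Lambda\le k^{-\zeta}$ has probability at most $k^{-\zeta}$. With probability $1-o(1)$ we obtain

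$$\nu(\sigma)=\frac{\Lambda(\sigma)}{k\,\bar\Lambda}\le k^{-\zeta}.$$

A non-root vertex has weight above $x_2$ with probability $F(x_2)$. Hence $p_{j+1}\le F(x_2)+o(1)\le p^*$, which completes the induction.

The same computation applies to the root. Its weight is independent of its class given the observation. So, given that it has weight at most $x_2$ and is not a seed, $\mathbf E\|\nu\|_2^2=\mathbf E\,\nu(\sigma)=o(1)$. Any guess is correct with conditional probability at most $\max_i\nu(i)\le\|\nu\|_2$. The success probability is therefore at most $\Pr[W>x_2]+o(1)$ for every radius. □

### 5.4 Proof of Proposition 3

Put $\sigma_e=\prod_{u\in e}\sigma(u)$. The likelihood ratio of the planted model to the model with random signs is

$$\mathbf E_\sigma\prod_e(1+bZ_e\sigma_e)=\sum_{\mathcal E}\Big(\mathbf E_\sigma\prod_{e\in\mathcal E}\sigma_e\Big)\prod_{e\in\mathcal E}bZ_e ,$$

where $\mathcal E$ ranges over the families of $r$-sets. The terms are orthogonal under $\mathbf E_0$. Those with $|\mathcal E|>\Delta$ are orthogonal to all polynomials of degree at most $\Delta$. Moreover, $\mathbf E_0Z_e^2=q_e$, and every monomial in $\sigma$ has mean $0$ or $1$.

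Let $s^2=\sum_uw_u^2/n^2$. By the inequalities of Cauchy–Schwarz and Khintchine, the squared planted mean of an admissible $f$ of degree at most $\Delta$ is at most

$$\sum_{1\le|\mathcal E|\le\Delta}\mathbf E_\sigma\prod_{e\in\mathcal E}q_e\sigma_e\ \le\ \sum_{j=1}^\Delta(dn)^j\,\mathbf E_\sigma\Big(\frac1n\sum_uw_u\sigma(u)\Big)^{rj}\ \le\ \sum_{j=1}^\Delta\big(dn\,s^r(r\Delta)^{r/2}\big)^j .$$

Lowering $\beta$ only weakens the hypothesis on the weights, and $\beta_r<3$. So we may assume $\beta<3$. Then $s=O(n^{-(\beta-2)/(\beta-1)})$, and $\beta>\beta_r$ gives $ns^r=n^{-\Omega(1)}$. The sum is thus $o(1)$ if $d,\Delta\le n^c$ and $c$ is small enough. □
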